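# Local Minima of Nearly Full Rank in a Unit-Norm ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network should ignore the input directions that do not affect the labels. We ask how many such directions a local minimizer can use when $K$ unit-norm ReLU units learn a teacher of the same form from Gaussian inputs. Over teachers whose weights have rank $r\ge2$, the largest possible number lies between $K-r-2$ and $K-r$. Thus local minimizers never leave the span of linearly independent teacher weights, while a teacher of rank two can trap gradient descent at rank $K-2$ or more. When the output weights are also trained, leaving the span is known to be impossible. Starting from the upper bound, we also show that two hidden units have no spurious local minima, whatever the angle between the two distinct teacher weights.

## 1 Introduction

Much of the success of neural networks is attributed to their ability to find the few input directions that matter. The simplest test of this idea is the network $F(x;W)=\sum_{i=1}^K\sigma(w_i^Tx)$, with ReLU activation $\sigma$, Gaussian input, and labels produced by a teacher $W^*$. The component of $x$ orthogonal to the teacher weights is pure noise. A student weight outside their span feeds this noise into the prediction.

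Wu, Luo and Lee (2018) studied this network with every weight constrained to the unit sphere. For $K=2$ and orthogonal teacher weights, they proved that all local minima are global. Their proof shows that a critical point uses at most one dimension outside the teacher span, and then that a local minimizer uses none. Without the norm constraint, the second fact is now known at every width (Zimmermann et al., 2026). One might expect the constraint to be harmless, since the teacher satisfies it.

In this paper, we ask how many extra dimensions a local minimizer of the constrained problem can use. The answer is the number of linear relations among the teacher weights, up to an additive error of two. If there are no relations, every critical point outside the teacher span is a strict saddle. At the other extreme, for every $K\ge5$ there is a planar teacher with a local minimizer of rank at least $K-2$. To our knowledge, no local minimizer outside the teacher span was previously known in this model. We also remove the orthogonality assumption from the theorem of Wu et al., which they left as an open problem.

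Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and outlines the argument, and Section 5 contains the main proofs. Section 6 improves the lower bound using nearly orthogonal teachers, and Section 7 lists what remains open. The two-unit case is completed in Appendix A.

## 2 Related Work

**Two Hidden Units:** Tian (2017) divided critical points into those inside and outside the teacher span, and showed that the latter are not isolated when the input dimension is at least $K+2$. Wu et al. (2018) settled the unit-norm problem for two orthogonal teacher weights and gave partial results for acute angles. Li et al. (2026) classified the critical points of the *unconstrained* two-unit loss for angles up to $\pi/2$. Both of the latter papers reduce to three dimensions and then prove a symmetry of the critical points. Our argument for excluding the extra dimension does not locate critical points and works for all $K$.

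**Learning the Teacher Subspace:** Mousavi-Hosseini et al. (2023) proved that SGD with weight decay approaches the teacher span. Tsikouras et al. (2025) obtained a similar conclusion at second-order stationary points, using trained biases and a small regularizer. The closest work is Zimmermann et al. (2026). For trainable output weights and no regularizer, they show that at a local minimum with non-negative output weights, every active unit lies in the teacher span. A minimizer under the norm constraint need not be stationary in the output weights, so their theorem does not apply here. We show that its conclusion can fail almost as badly as the width allows.

**Spurious Local Minima:** Safran and Shamir (2018) found spurious minima of the unconstrained loss for orthonormal teachers. Arjevani and Field (2021) studied such minima through a symmetric ansatz and large-width expansions, a method we borrow in Section 6. Zimmermann et al. (2026) gave a spurious minimum for a planar teacher. All of these minima lie in the teacher span.

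**Splitting and Simplices:** The Hessian at duplicated units was analyzed by Fukumizu and Amari (2000), and for the Gaussian ReLU loss by Safran et al. (2021). Regular simplices are known to minimize certain attractive-repulsive energies (Lim and McCann, 2021). Our construction combines these two ideas.

## 3 Preliminaries

Let $x$ be standard normal in $\mathbf R^d$, with $d\ge2$. Both $W$ and $W^*$ lie on the manifold $\mathcal R=\{\|w_1\|=\dots=\|w_K\|=1\}$, and the loss is
$$L(W)=\tfrac12\mathbf E\big[(F(x;W)-F(x;W^*))^2\big].$$
Manifold gradient descent is the iteration $W\mapsto P_{\mathcal R}(W-\alpha\nabla_{\mathcal R}L(W))$, where $P_{\mathcal R}$ normalizes each weight. The number of **extra dimensions** of $W$ is
$$e(W)=\dim(\operatorname{span}W+\operatorname{span}W^*)-\operatorname{rank}W^*.$$

For unit vectors, $2\pi\mathbf E[\sigma(u^Tx)\sigma(v^Tx)]=\kappa(u^Tv)$ (Cho and Saul, 2009), where
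$$\kappa(t)=\sqrt{1-t^2}+t\kappa'(t),\qquad \kappa'(t)=\tfrac\pi2+\arcsin t,\qquad \kappa''(t)=(1-t^2)^{-1/2}.$$
Up to an additive constant, $2\pi L$ therefore equals
$$f(W)=\sum_{i<j}\kappa(w_i^Tw_j)-\sum_{i,l}\kappa(w_i^Tw_l^*).\tag1$$
With $\omega(\theta)=\sin\theta-\theta\cos\theta=\theta^3/3+O(\theta^5)$, we have for $\theta\in[0,\pi]$
$$\kappa(\cos\theta)=\pi\cos\theta+\omega(\theta),\qquad\kappa(-\cos\theta)=\omega(\theta).\tag2$$
Call $u$ and $v$ *parallel* if $u=\pm v$. The function $\kappa(u^Tv)$ is smooth away from parallel pairs, where by (2) it has a singularity of type $\|u\mp v\|^3$. Hence $f$ is $C^2$ jointly in $(W,W^*)$.

Define
$$B(w)=\sum_j\kappa'(w^Tw_j)w_j-\sum_l\kappa'(w^Tw_l^*)w_l^*,\qquad T_i=w_i^TB(w_i).$$
The point $W$ is critical exactly when $B(w_i)=T_iw_i$ for all $i$. Differentiating (1) twice along geodesics with velocities $\xi_i\perp w_i$ gives the manifold Hessian
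$$H(\xi)=Q(\xi)+\sum_i\big(S_i(\xi_i)-T_i\|\xi_i\|^2\big),\tag3$$
where
$$Q(\xi)=\sum_{i,j}\Big[\kappa'(w_i^Tw_j)\,\xi_i^T\xi_j+\kappa''(w_i^Tw_j)(\xi_i^Tw_j)(\xi_j^Tw_i)\Big],$$
$$S_i(z)=\sum_j\kappa''(w_i^Tw_j)(z^Tw_j)^2-\sum_l\kappa''(w_i^Tw_l^*)(z^Tw_l^*)^2\qquad(z\perp w_i).$$
Terms containing $\kappa''(\pm1)$ are read as zero, which is their limiting value.

## 4 Main Result and Proof Sketch

Fix $d\ge K$. Let $e(K,r)$ be the largest value of $e(W)$ over all teachers of rank $r$ and all local minimizers $W$ on $\mathcal R$.

**Theorem 4.1.** *For all $2\le r\le K$,*
$$K-r-2\le e(K,r)\le K-r.$$
*There is an absolute constant $r_0$ such that $e(K,r)\ge K-r-1$ whenever $r\ge r_0$. Every critical point with $e(W)>K-r$ has a direction of negative curvature.*

The minimizers behind the lower bound are robust, and they matter for training.

**Theorem 4.2.** *Let $K\ge5$ and $d\ge K-2$. There is a teacher of rank $2$ such that the following holds for it and for every sufficiently close teacher. Some compact set $\mathcal C\subset\mathcal R$ with nonempty interior contains a local minimizer, and every $W\in\mathcal C$ has $L(W)>0$ and $\operatorname{rank}W\ge K-2$. For all small step sizes, manifold gradient descent started in $\mathcal C$ never leaves $\mathcal C$.*

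In particular, a uniformly random initialization is trapped with positive probability. With two units there are no spurious minima at all.

**Theorem 4.3.** *Let $K=2$ and $w_1^*\ne w_2^*$. Every critical point on $\mathcal R$ is a global minimizer or has a direction of negative curvature.*

*Proof of Theorems 4.1 and 4.2.* We begin with the upper bound.

**Proposition 4.4.** *If neither of $\operatorname{span}W$ and $\operatorname{span}W^*$ contains the other, then $W$ is not a local minimizer. If such a $W$ is critical, it has a direction of negative curvature.*

When the spans are nested, $e(W)$ is $0$ or $\operatorname{rank}W-r$, so $e(W)\le K-r$. Criticality alone gives a much weaker bound. For $K=2$ it is the three-dimensional reduction of Wu et al.

**Proposition 4.5.** *For $K\ge2$, every critical point has $e(W)\le K-1$. Some critical point attains equality if the teacher is orthonormal and $d\ge2K-1$.*

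For the lower bound, we place $N\ge2$ students at one point of the teacher span $E$ and let this *cluster* split. By (3), splitting orthogonally to $E$ has curvature $-T_1$, and splitting inside $E$ has curvature $S_1-T_1$. We want the first to become negative while the second stays positive. Note that
$$\operatorname{tr}S_1+T_1=2\pi\,\mathbf E\big[(F(x;W)-F(x;W^*))\,\sigma(w_1^Tx)\big].$$
This is the derivative of $2\pi L$ with respect to an output weight. If those weights were trained, it would vanish and our two requirements would be incompatible. With fixed output weights it can be positive.

Call $(W,W^*)$ a *clustered critical pair in $E$* if $\operatorname{span}W\subset\operatorname{span}W^*=E$, $w_1=\dots=w_N$, and $W$ is critical. Call a tangent vector *collective* if $\xi_1=\dots=\xi_N$. A **seed** is a clustered critical pair with the following properties.

1. No student is parallel to a teacher weight, and no two students are parallel except within the cluster.
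2. $H$ is positive definite on collective vectors, and $S_1$ is positive definite on $E\cap w_1^\perp$.
3. $T_1=0$, and the pair is a limit of clustered critical pairs in $E$ with $T_1>0$.

**Lemma 4.6.** *Suppose there is a seed with $\dim E=m$ and cluster size $N$, and let $d\ge m+N-1$. Then the conclusion of Theorem 4.2 holds for a teacher of rank $m$, with $\operatorname{rank}W\ge m+N-1$ on $\mathcal C$.*

**Lemma 4.7.** *For every $N\ge2$ there is a seed with $m=2$ and $K=N+3$.*

These two lemmas give Theorem 4.2. By tilting $r-m$ teacher weights into new directions, we obtain teachers of every rank $r\in[m,K]$ arbitrarily close to one of rank $m$. Since $e(W)\ge\operatorname{rank}W-r$, this proves $e(K,r)\ge K-r-2$ for $K\ge5$. For $K\le4$ that bound is trivial.

Finally, Lemma 6.1 gives seeds with $m=m_0$ and $K=m_0+N$ for all $N\ge4$. Their minimizers have rank at least $K-1$, so we may take $r_0=m_0+4$. □

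## 5 Proofs

### 5.1 Why $K$ Dimensions Are Enough

*Proof of Proposition 4.4.* By the singular value decomposition, the two spans have orthonormal bases $(a_i)$ and $(b_j)$ with $a_i^Tb_j=0$ for $i\ne j$ and $a_i^Tb_i\in[0,1]$. The spans are not nested, so some pair $a=a_i$, $b=b_i$ has $c=a^Tb<1$. Write $a=cb+\sqrt{1-c^2}\,n$. The unit vector $n$ is orthogonal to every teacher weight.

For $t\in(-1,1)$, put
$$a(t)=tb+\sqrt{1-t^2}\,n,\qquad w_i(t)=w_i+(w_i^Ta)(a(t)-a).$$
The unit vector $a(t)$ is orthogonal to the other basis vectors of $\operatorname{span}W$. So $W(t)$ has the same Gram matrix as $W=W(c)$, and the first sum in (1) is constant. The inner products in the second sum are affine in $t$:
$$w_i(t)^Tw_l^*=w_i^Tw_l^*+(t-c)(w_i^Ta)(b^Tw_l^*).$$
At least one of them is nonconstant. Each nonconstant one lies strictly between $-1$ and $1$, because it stays in $[-1,1]$ on an open interval. Since $\kappa''>0$, we get $\frac{d^2}{dt^2}f(W(t))<0$ at $t=c$. This excludes a local minimum. At a critical point, this second derivative equals $H(W'(c))$. □

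*Proof of Proposition 4.5.* Let $z_i$ be the component of $w_i$ orthogonal to the teacher span. If $e(W)=K$, the $z_i$ are linearly independent. Projecting $B(w_1)=T_1w_1$ then gives $\kappa'(w_1^Tw_2)=0$. Thus $w_2=-w_1$, a contradiction.

For an orthonormal teacher, let $u=K^{-1/2}\sum_lw_l^*$. Let $e_1,\dots,e_K$ be the unit vertices of a centered regular simplex orthogonal to the teacher span. Put $w_i=yu+\sqrt{1-y^2}\,e_i$ and $t=w_1^Tw_2$. Then
$$B(w_i)=(\pi-\kappa'(t))w_i+\big[Ky\,\kappa'(t)-\sqrt K\,\kappa'(y/\sqrt K)\big]u.$$
The bracket is negative at $y=0$ and positive at $y=1$. A root in between gives a critical point with $e(W)=K-1$. □

### 5.2 Splitting a Cluster into a Simplex

*Proof of Lemma 4.6.* Consider the tangent vectors supported on the cluster with $\sum_{i\le N}\xi_i=0$. Let $Z$ consist of those with all $\xi_i\in E^\perp$, and $Z_E$ of those with all $\xi_i\in E$.

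At a clustered pair, $Q$ depends on $\xi_1,\dots,\xi_N$ only through their sum, and $S_1$ depends only on components in $E$. So the tangent space is the direct sum of $Z$, $Z_E$ and the collective vectors, and this sum is orthogonal both for the metric and for $H$. On $Z$ we have $H=-T_1\|\cdot\|^2$. At the seed, $H$ is positive definite on $Z^\perp$.

Take clustered critical pairs $(W^0,W^*)$ tending to the seed with $T_1>0$, and put $\delta=T_1/N\to0$. All constants below depend only on the seed. Use the chart
$$w_i=\frac{w_i^0+\xi_i}{\|w_i^0+\xi_i\|},\qquad \xi=\zeta+\chi,\quad\zeta\in Z,\quad\chi\in Z^\perp,$$
on a closed ball $\mathcal B=\{\|\xi\|\le\rho\}$ of small fixed radius.

**Expansion.** Write $f=f_0+\sum_{i<j\le N}\omega(\theta_{ij})$, where $\theta_{ij}$ is the angle between $w_i$ and $w_j$. By (2) and property 1, $f_0$ is smooth in both students and teachers near the seed. Also,
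$$\omega(\theta_{ij})=\tfrac13\|\xi_i-\xi_j\|^3+O(\|\xi\|^5).$$
So $f_0$ has the same gradient and Hessian as $f$ at $\xi=0$. Reflection in $E$ gives $f_0(\zeta)=f_0(-\zeta)$. The cubic Taylor term of $f_0$ therefore vanishes on $Z$ and is $O(\|\chi\|\|\xi\|^2)$.

Let $d_{ij}=\|\zeta_i-\zeta_j\|$. The $E^\perp$ components of $\chi_1,\dots,\chi_N$ are equal, so $\|\xi_i-\xi_j\|\ge d_{ij}$. Moreover, $\sum_{i<j\le N}d_{ij}^2=N\|\zeta\|^2$. With $p(s)=s^3/3-\delta s^2/2$, we obtain on $\mathcal B$
$$f(\xi)-f(0)\ge c\|\chi\|^2+\sum_{i<j\le N}p(d_{ij})-C\|\zeta\|^4,\tag4$$
$$f(\zeta)-f(0)\le\sum_{i<j\le N}p(d_{ij})+C\|\zeta\|^4.\tag5$$

**Shape of the minimizers.** Let $\xi$ minimize $f$ on $\mathcal B$. For small $\rho$, the cubic terms in (4) dominate the quartic one. Hence $f(\xi)\le f(0)$ forces $\|\zeta\|=O(\delta)$.

Since $\dim E^\perp\ge N-1$, the space $Z$ contains a regular simplex of side $\delta$. Apply (5) to this simplex, compare with (4), and use
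$$p(s)-p(\delta)=\tfrac16(s-\delta)^2(2s+\delta).$$
This gives
$$c\|\chi\|^2+\frac\delta6\sum_{i<j\le N}(d_{ij}-\delta)^2=O(\delta^4).$$
Thus $\xi\to0$ and $d_{ij}/\delta\to1$, uniformly over minimizers.

Fix a pair close enough to the seed. Every minimizer on $\mathcal B$ is then interior, so it is a local minimizer on $\mathcal R$, and its $\zeta_1,\dots,\zeta_N$ are affinely independent. The projections of $w_1,\dots,w_N$ to $E^\perp$ are positive multiples of $\zeta_i+z$ for a common vector $z$. They therefore span at least $N-1$ dimensions. Proposition 4.4 now forces $E\subset\operatorname{span}W$, so $\operatorname{rank}W\ge m+N-1$.

**The trap.** Let $\mathcal O$ be the open set of interior points of $\mathcal B$ with rank at least $m+N-1$, and let $f_{\min}=\min_{\mathcal B}f$. By compactness, $\{W\in\mathcal B:f\le f_{\min}+3\gamma\}\subset\mathcal O$ for some $\gamma>0$. The objective $\tilde f$ of any sufficiently close teacher satisfies $|\tilde f-f|<\gamma$. Then
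$$\mathcal C=\{W\in\mathcal B:\tilde f(W)\le f_{\min}+2\gamma\}$$
is a compact subset of $\mathcal O$. It has nonempty interior and contains a local minimizer of $\tilde f$.

Because $\tilde f$ is $C^2$, a small enough gradient step does not increase it and is shorter than the distance from $\mathcal C$ to $\partial\mathcal B$. So $\mathcal C$ is invariant.

Finally, $F(\cdot\,;W)$ is a sum of convex functions and is nondifferentiable on all of $w_1^\perp$. The teacher network is not, because none of its weights is parallel to $w_1$. Hence $L>0$ on $\mathcal C$. □

### 5.3 A Seed in the Plane

*Proof of Lemma 4.7.* Let $E$ be a plane and let $\varepsilon>0$ be small. A weight with *sign* $s=\pm1$ and *position* $x\in\mathbf R$ is the vector $s(\cos\varepsilon x,\sin\varepsilon x)\in E$. We start from the following positions.

| | sign $+$ | sign $-$ |
|---|---|---|
| students | $-5$, and $N$ copies of $0$ | $-8,\ 5$ |
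| teachers | $-10,\ y_1,\dots,y_N$ | $-2,\ -1$ |

Here $y_i\in(0,5)$, $\sum y_i=5$, $\sum y_i^2=13$ and $y_1\ne y_2$. For $N=2$, take $2$ and $3$. For larger $N$, take $y_3,\dots,y_N$ small and positive, and solve for $(y_1,y_2)$ near $(2,3)$.

Index all $2K$ weights by $p$, with signs $s_p$ and positions $x_p$. Put $q_p=1$ for students and $q_p=-1$ for teachers. Within each sign, the $q_p$ sum to zero. Define
$$\mu_s=\sum_{s_p=s}q_px_p,\qquad P(x)=\sum_pq_p|x-x_p|,\qquad R(x)=\sum_pq_p(x-x_p)|x-x_p|.$$
Direct substitution gives $\mu_+=\mu_-=0$ and the following values.

| $x$ | $-8$ | $-5$ | $0$ | $5$ |
|---|---|---|---|---|
| $P(x)$ | $-4$ | $-4$ | $0$ | $0$ |
| $R(x)$ | $-4$ | $-28$ | $-28$ | $-4$ |

Consider a student with sign $s$ and position $x$. Put $\theta_p=\varepsilon(x-x_p)$ and $I_p=\mathbf 1\{s_p=s\}$. Let $g_x$ be the derivative of $f$ in its angle, $T_x$ its value of $T_i$, and $S_x$ the value of $S_i$ on its unit tangent in $E$. By (2), for arbitrary teacher positions near those above,
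$$
\begin{aligned}
g_x&=\sum_pq_p(|\theta_p|-\pi I_p)\sin\theta_p=\varepsilon\pi\mu_s+\varepsilon^2R(x)+O(\varepsilon^3),\\
T_x&=\sum_pq_p(\pi I_p-|\theta_p|)\cos\theta_p=-\varepsilon P(x)+O(\varepsilon^2),\\
S_x&=\sum_pq_p|\sin\theta_p|=\varepsilon P(x)+O(\varepsilon^3).
\end{aligned}\tag6
$$

**Criticality.** We keep the student positions fixed and adjust the teacher positions. Writing $|\theta_p|=\varepsilon|x-x_p|$, the map
$$\Phi=\Big(\frac{g_{-8}}\varepsilon,\ \frac{g_{-5}}\varepsilon,\ \frac{g_5-g_{-8}}{\varepsilon^2},\ \frac{g_0-g_{-5}}{\varepsilon^2},\ \frac{T_0}\varepsilon\Big)$$
extends smoothly to $\varepsilon=0$. There it equals
$$\big(\pi\mu_-,\ \pi\mu_+,\ R(5)-R(-8),\ R(0)-R(-5),\ -P(0)\big),$$
which vanishes at the listed positions. Up to nonzero factors on the five coordinates, its derivative in a teacher position $y$ of sign $s$ is
$$\big(\mathbf 1\{s=-\},\ \mathbf 1\{s=+\},\ |5-y|-|8+y|,\ |y|-|5+y|,\ \operatorname{sign}y\big).$$
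At $y=-10,-2,-1$ and $y_i$, these vectors are
$$(0,1,13,5,-1),\quad(1,0,1,-1,-1),\quad(1,0,-1,-3,-1),\quad(0,1,-3-2y_i,-5,1).$$
They span $\mathbf R^5$ because $y_1\ne y_2$.

By the implicit function theorem, we can solve $\Phi=(0,0,0,0,\tau)$ for all small $(\varepsilon,\tau)$, moving the teacher positions smoothly by $O(\varepsilon+|\tau|)$. For $\varepsilon>0$, each solution is a clustered critical pair with $T_0=\varepsilon\tau$. The solution with $\tau=0$ has properties 1 and 3. It remains to check property 2 there.

**Splitting inside the plane.** Adding the exact expressions in (6) gives
$$S_0=S_0+T_0=-\frac{\pi\varepsilon^2}2\sum_{s_p=+}q_px_p^2+O(\varepsilon^3)=44\pi\varepsilon^2+O(\varepsilon^3)>0,$$
since $25-100-13=-88$.

**Collective vectors.** By (3), $H$ decouples into a form for motions inside $E$ and one form for each vector of an orthonormal basis of $E^\perp$.

Number the student positions $x_a=-8,-5,0,5$ by $a=1,\dots,4$, with signs $s_a$ and multiplicities $n_a=1,1,N,1$. Give each student at $x_a$ the velocity $s_a\eta_a/n_a$ times a unit vector. This vector is either a fixed normal to $E$ or $(-\sin\varepsilon x_a,\cos\varepsilon x_a)$.

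Put $\theta=\varepsilon(x_a-x_b)$ and $I=\mathbf 1\{s_a=s_b\}$. The $(a,b)$ entry of $Q$ is $\pi I-|\theta|$ in the normal case and $(\pi I-|\theta|)\cos\theta-|\sin\theta|$ in the planar case. Together with (6), this yields
$$H=\pi(\eta_1+\eta_4)^2+\pi(\eta_2+\eta_3)^2+j\varepsilon D(\eta)+O(\varepsilon^2\|\eta\|^2),$$
where $j=1$ in the normal case, $j=2$ in the planar case, and
$$D(\eta)=-\sum_{a,b}|x_a-x_b|\eta_a\eta_b-4\eta_1^2-4\eta_2^2.$$
The two squares vanish together exactly when $\eta=(u,v,-v,-u)$. On this subspace,
$$D=22u^2+20uv+6v^2,$$
which is positive definite. Hence both forms are positive definite for small $\varepsilon>0$. □

## 6 Analysis for Nearly Orthogonal $W^*$

The planar teacher lies close to a single line, but the phenomenon does not require this. The next seed has $m$ nearly orthogonal teacher weights, together with a tight group around one further axis. It also gains one dimension.

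**Lemma 6.1.** *There is $m_0$ such that, for all $m\ge m_0$ and $N\ge4$, a seed exists with $\dim E=m$ and $K=m+N$.*

*Proof.* Let $\varepsilon=1/m$. Take a unit vector $u\in E$ and the unit vertices $e_1,\dots,e_m$ of a centered regular simplex in $E\cap u^\perp$. For $\lambda\in[\frac14,1]$ and $\Delta$ near $4$, set
$$y=\tfrac\varepsilon2(\lambda-\Delta),\quad y_*=\tfrac\varepsilon2(\lambda+\Delta),\quad b=\sqrt{1-y^2},\quad b_*=\sqrt{1-y_*^2}.$$
The students are $N$ copies of $u$ and the vectors $v_a=yu+be_a$. The teacher weights are $N-2$ copies of $u$, two copies of $-u$, and the vectors $v_a^*=y_*u+b_*e_a$. The subscripts $u$ and $a$ on $S$ and $T$ refer to the students $u$ and $v_a$. Estimates in $\varepsilon$ are uniform in $N$ and $\lambda$.

**Criticality.** Since $\kappa'(t)+\kappa'(-t)=\pi$, the weights at $\pm u$ contribute $2\pi u$ to $B(w)$ for every $w$. Thus $B(u)=T_uu$, where
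$$T_u=2\pi+m\big(y\kappa'(y)-y_*\kappa'(y_*)\big)=2\pi-\tfrac\pi2\Delta-\varepsilon\lambda\Delta+O(\varepsilon^2).$$

For $a\ne a'$, both $t=v_a^Tv_{a'}$ and $t_*=v_a^Tv_{a'}^*$ equal $-\varepsilon+O(\varepsilon^2)$. The angle between $v_a$ and $v_a^*$ is $\vartheta=\arcsin y_*-\arcsin y=O(\varepsilon)$. Therefore
$$B(v_a)=\big(2\pi+my\kappa'(t)-my_*\kappa'(t_*)\big)u+(\pi-\kappa'(t))v_a-(\pi-\vartheta-\kappa'(t_*))v_a^*.$$
This vector has the form $Au+A'e_a$, with
$$A=2\pi-\tfrac\pi2\Delta-\varepsilon(\tfrac\pi2-1)\Delta+O(\varepsilon^2),\qquad A'=O(\varepsilon).$$
Criticality is the single equation $Ab=A'y$, which is smooth in $(\varepsilon,\lambda,\Delta)$ through $\varepsilon=0$. It has a solution $\Delta=4+O(\varepsilon)$, continuous in $\lambda$. At this solution $A=O(\varepsilon^2)$, so
$$T_u=4\varepsilon\big(\tfrac\pi2-1-\lambda\big)+O(\varepsilon^2).$$
For large $m$, this is positive at $\lambda=\frac14$ and negative at $\lambda=1$.

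**Curvature.** We have $y_*>|y|$. Hence $S_u(z)=(b-b_*)\sum_a(z^Te_a)^2$ is positive definite on $E\cap u^\perp$.

All the $T_i$ and $S_i$ are $O(\varepsilon)$ in norm. Only $S_a$ needs comment. The contributions of $\pm u$ cancel, and that of $v_a^*$ has norm $\sin\vartheta$. For the remaining terms, $\kappa''(t)$ and $\kappa''(t_*)$ are $1+O(\varepsilon^2)$, and both $\sum_av_av_a^T$ and $\sum_av_a^*v_a^{*T}$ are within $O(\varepsilon)$ of the projector onto $E\cap u^\perp$.

The series $\kappa(t)=\sum_kc_kt^k$ has $c_k\ge0$ and $c_4=1/24$, and
$$Q(\xi)=\sum_kc_k\Big\|\frac d{ds}\Big|_{s=0}\sum_i(w_i+s\xi_i)^{\otimes k}\Big\|^2.$$
For a collective $\xi$, let $\bar\xi$ list the total velocities at the $m+1$ distinct student weights. These weights have mutual inner products $O(\varepsilon)$, so the off-diagonal blocks of the term $k=4$ are $O(\varepsilon^2)$. That term alone gives $Q(\xi)\ge(\frac16-O(\varepsilon))\|\bar\xi\|^2$. Thus property 2 holds for all $\lambda$ once $m\ge m_0$.

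**Removing coincidences.** Fix $m$ and $N$. Move the $N-2\ge2$ teacher weights at $u$ along fixed nonzero tangent vectors in $E$ that sum to zero, scaled by a small $\delta$. Do the same with the two teacher weights at $-u$. The first-order changes in the gradient cancel, so it changes by $o(\delta)$.

Apply the implicit function theorem on the manifold of clustered configurations in $E$, where the Hessian is positive definite. It gives a critical point at distance $o(\delta)$, uniformly and continuously in $\lambda$. This point is also critical on $\mathcal R$, since all gradients lie in $E$ and those of the cluster members are equal.

The displaced teacher weights have moved by order $\delta$ and the cluster by $o(\delta)$, so property 1 now holds. Property 2 and the signs of $T_u$ at the two endpoints persist. At the first zero of $T_u$ in $[\frac14,1]$, property 3 holds as well. □

## 7 Conclusion and Future Work

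Each linear relation among the teacher weights allows a local minimizer at most one irrelevant direction, and suitable teachers realize all but at most two of them. Fixing the student norms at their true values can thus destroy the subspace recovery that holds at local minima of the unconstrained problem.

### 7.1 The Exact Count

We have not closed the additive gap in Theorem 4.1, and for rank-one teachers we have only the upper bound from Proposition 4.4. In particular, we do not know whether three or four units can have a local minimizer outside the teacher span.

### 7.2 The Size of the Irrelevant Components

Our results concern rank. The simplices we construct are small, and we give no lower bound on their size that is uniform in $K$. It would be useful to know what fraction of $\|W\|_F^2$ can lie outside the teacher span at a local minimizer.

## A Two Hidden Units at an Arbitrary Angle

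We prove Theorem 4.3. By Proposition 4.4, we may assume that the spans are nested, so that all four weights lie in a plane.

### A.1 Preliminaries

Let $\phi_1,\phi_2$ be the polar angles of the students and $\beta_1,\beta_2$ those of the teacher weights. Put $h(t)=(\pi-|t|)\sin t$ on $[-\pi,\pi]$, extended periodically, so that $\frac d{dt}\kappa(\cos t)=-h(t)$. The critical point equations are
$$\sum_lh(\phi_i-\beta_l)=h(\phi_i-\phi_{3-i}),\qquad i=1,2,\tag7$$
and the Hessian in these coordinates is
$$H(\xi)=\sum_{i,l}h'(\phi_i-\beta_l)\xi_i^2-h'(\phi_1-\phi_2)(\xi_1-\xi_2)^2.$$

On $[0,\pi]$, write $k(t)=t\sin t=h(\pi-t)$. We use three elementary facts on this interval.

- The function $h$ increases up to a point $t_0\in(1.11,1.12)$ and then decreases, with $h(t_0)<1.82$.
- We have $h'>-1.4$. Also, $h'\le\pi$, with equality only at $0$.
- We have $h(t)>1.4t$ for $0<t\le t_0$.

### A.2 Parallel Students

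If $w_1=w_2$, then $H(1,-1)=2\sum_lh'(\phi_1-\beta_l)-4\pi<0$, because the teacher weights are distinct.

If $w_1=-w_2$, take $\phi=(0,\pi)$ and $\beta_l\in(-\pi,\pi]$. Since $h(\beta)-h(\beta-\pi)=\pi\sin\beta$, equation (7) gives
$$\sum_l\sin\beta_l=\sum_l|\beta_l|\sin\beta_l=0.$$
If both sines vanish, then $\{\beta_1,\beta_2\}=\{0,\pi\}$ and $W$ is a global minimizer. Otherwise $\{\beta_1,\beta_2\}=\{\pm\beta\}$ with $0<\beta<\pi$. The diagonal entries of $H$ are then $2h'(\beta)$ and $2h'(\pi-\beta)$, and one of them is negative.

### A.3 Non-Parallel Students

Take $\phi=(a,-a)$ with $0<a<\pi/2$. Put $\theta=2a$, $\eta=\pi-\theta$, $s=\sin a$ and $c=\cos a$. For the even function $Y(\beta)=\frac12[h(a-\beta)+h(a+\beta)]$, equation (7) implies
$$Y(\beta_1)+Y(\beta_2)=2Y(a)=2\eta sc>0.\tag8$$
Explicitly,
$$Y(\beta)=\begin{cases}(\pi-a)s\cos\beta-c\beta\sin\beta,&0\le\beta\le a,\\(\pi-\beta)s\cos\beta-ac\sin\beta,&a\le\beta\le\pi-a,\\-as\cos\gamma-c\gamma\sin\gamma,&\beta=\pi-\gamma,\ 0\le\gamma\le a.\end{cases}$$
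So $Y$ is strictly decreasing on $[0,\pi/2]$ and nonpositive on $[\pi/2,\pi]$.

If both teacher angles are in $\{\pm a\}$, then $W$ is a global minimizer. Otherwise (8) puts one teacher weight strictly inside the arc $[-a,a]$ and the other strictly outside. (Tian (2017) uses a similar division for the unconstrained loss.) Say $|\beta_1|<a<\beta_2<2\pi-a$.

The four weights cut the circle into arcs
$$x=a-\beta_1,\qquad y=a+\beta_1,\qquad z=\beta_2-a,\qquad z'=2\pi-\theta-z.$$
In these terms, (7) reads
$$h(x)=h(\theta)+h(z),\qquad h(y)=h(\theta)+h(z').\tag9$$
By reflection, assume $z\le z'$. Then $z\le\pi-a$ and $h(z)>0$. Since $\theta=x+y$, the first equation gives $h(z)<1.4y$ and $\theta>t_0$. In particular, $\eta<2.04$.

**Case 1: $z<\eta$.** The second equation becomes $h(y)=h(\theta)-h(\theta+z)$. Thus $h(y)<1.4z$. Also $h(y)<h(\theta)$, which forces $y<t_0$. It follows that
$$1.4z>h(y)>1.4y>h(z),$$
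so $t_0<z<2.04$ and $h(z)>0.98$. Then $h(x)>h(y)+h(z)>1.96$, which is impossible.

**Case 2: $\eta\le z\le t_0$.** From $1.4z<h(z)<1.4y$ we get $y>z$. From $h(x)>h(z)$ we get $x>z$. Hence $z<y<\pi-z$, and
$$h(y)>k(z)\ge k(\eta)+k(z-\eta)=h(\theta)+h(z').$$
This contradicts (9).

**Case 3: $z\ge\eta$ and $z>t_0$.** Now $\beta_2=\pi-\gamma$ with $0\le\gamma\le a$ and $a+\gamma<\pi-t_0$. The function $k$ increases up to its maximum at $\pi-t_0$, and (9) gives
$$k(\eta)+k(a+\gamma)\le k(\pi-t_0)<1.82.\tag{10}$$

First, $\eta<1.1$. Indeed, for $\eta\in[1.1,2.04]$, the bound $k'<1.4$ gives
$$k(\eta)+k(a)\ge k(\eta)+0.87-0.7(\eta-1.1).$$
The right side is concave on this interval and exceeds $1.82$ at both endpoints, contradicting (10).

Second, $\gamma\le\pi/2-t_0$. Otherwise $a+\gamma$ is within $\eta/2$ of $\pi-t_0$. Since $k''>-4$, this gives $k(a+\gamma)>k(\pi-t_0)-\eta^2/2$. But $k(\eta)>\eta^2/2$, again contradicting (10). In particular, $\pi\cos\gamma>2.8$.

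Set
$$\Sigma=\cos\beta_1+\cos\gamma,\qquad\Omega=\beta_1\sin\beta_1+\gamma\sin\gamma,\qquad\Lambda=(\pi-a)\Sigma-\pi\cos\gamma.$$
Equation (8) says that $\Lambda=2\eta c+c\Omega/s$, so $\Lambda\ge2\eta c$. As $c=\sin(\eta/2)$ and $\eta<1.1$,
$$\Sigma>\frac{5.6+4\eta\sin(\eta/2)}{\pi+\eta}\ge\frac{5.6+1.85\eta^2}{\pi+\eta}>1.66.$$

Now rotate both students together. Expanding the four values of $h'$ gives
$$\tfrac12H(1,1)=c\Lambda+s\Omega-s\Sigma=2\eta c^2+\Omega/s-s\Sigma.$$
The inequality $t\sin t\le2(1-\cos t)$, valid for $|t|\le\pi$, gives $\Omega\le4-2\Sigma$. From $\eta<1.1$ we get $2\eta c^2s=\eta c\sin\eta<0.513$ and $s^2>0.726$. Therefore
$$\tfrac s2H(1,1)\le2\eta c^2s+4-(2+s^2)\Sigma<4.513-2.726\cdot1.66<0.$$

Every non-global critical point thus has a direction of negative curvature, which proves Theorem 4.3. □
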